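\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Moments of Gaussian Gram Hafnians of Every Real Order Above Two, up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collision free Gaussian boson sampling leads to the hafnian
$H=\haf(X^{\mathsf T}DX)$, where $X\in\C^{k\times2n}$ is a standard complex
Gaussian matrix and the nonzero, nonnegative diagonal matrix $D$ records the
squeezing. For $D=I_k$, the second and fourth moments of $|H|$ are known in
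closed form. For every real $s>1$, we determine $\E|H|^{2s}$ up to a factor
$n^{O_s(1)}$, uniformly in $k$ and $D$, by an explicit optimization over two
scalars. For $D=I_k$, the formula shows that the fourth moment is a transition
point. The ratio $\E|H|^{2s}/(\E|H|^2)^s$ is polynomially bounded exactly when
$k=\Omega(n^{4/3}/(\log n)^{1/3})$ if $1<s<2$ is fixed, and it is exponentially
large for every $k$ if $s>2$ is fixed. The known $n^2/\log n$ threshold is the
case $s=2$. We also prove that, for every real $s\ge1$, the moments for a Haar
interferometer with $m\ge\max(k,2n)$ modes agree with the Gaussian ones, after
rescaling, within a factor $e^{O_s(n^2/m)}$. The main tool is a dimension free
decoupling inequality whose loss is polynomial in the degree. Orders $s<1$ and
small ball probabilities are not treated.
\end{abstract}

Arguments for the hardness of approximate sampling require output
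probabilities that are spread over many outcomes \cite{AA}. In collision free
Gaussian boson sampling (GBS) these probabilities are squared hafnians
\cite{Hamilton}, and the usual test compares their second moment with their
squared mean. Any moment of order $s>1$ would serve the same purpose, and the
family of all such moments describes the upper tail of the output weights. The
obstacle is that Wick expansions reach only integer $s$.

Take $k$ equally squeezed inputs and $2n$ detected photons. Ehrenberg
\emph{et al.} computed the mean output weight in the Gaussian model and gave a
recursion for its second moment \cite{EhrenbergPRL,EhrenbergPRA}. Zhao
\cite{Zhao} found a closed form for that moment and located the boundary of the
second moment test at $k\asymp n^2/\log n$, leaving moment transfer to finite
interferometers open. Shou \emph{et al.} obtained the formula and the boundary
independently, together with an integral representation for integer $s$
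\cite{Shou}. Small ball bounds with polynomial coefficients are known for
$k=\Omega(n^2/\log n)$ \cite{ZhaoLocal}. For matrices with independent entries,
Nezami studied integer moments of permanents \cite{Nezami}. Facchi
\emph{et al.} computed such moments of permanents and hafnians from a replica
saddle point, which becomes unstable at $s=2$ \cite{Facchi}. Here we treat the
dependent Gram ensemble at every real order $s>1$, for every $k$ and every
squeezing profile, and we transfer the moments to finite interferometers.

Let $X=(x_1,\ldots,x_{2n})\in\C^{k\times2n}$ have independent standard circular
complex Gaussian entries. Let $D=\operatorname{diag}(\lambda_1,\ldots,\lambda_k)\ne0$
with $\lambda_i\ge0$. Physically, $\lambda_i$ is the hyperbolic tangent of the
$i$th squeezing parameter. Define
\begin{equation}
 H=\haf(X^{\mathsf T}DX),\qquad Q=|H|^2,\qquad
 L_s=\log\frac{\E Q^s}{(\E Q)^s}.
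 \label{eq:model}
\end{equation}
For $D=I_k$, the ratio $\mathcal R_{k,n}$ of Ref.~\cite{Zhao} equals $e^{-L_2}$.
For any $s>1$, H\"older's inequality gives
\begin{equation}
 \mathbb P(Q\ge\theta\E Q)\ge(1-\theta)^{s/(s-1)}e^{-L_s/(s-1)},
 \qquad0<\theta<1.
 \label{eq:PZ}
\end{equation}
We write $\|Y\|_s=(\E|Y|^s)^{1/s}$. Unless stated otherwise, $n\ge2$, the order
$s$ ranges over a fixed compact interval $I\subset(1,\infty)$, and all implied
constants depend only on $I$.

\textit{Real moment theorem.}
Let $W$ be a standard exponential variable. For $0\le q\le1$, put
$Y_q=1-q+qW$, $g_q=\|Y_q\|_s$, and
\begin{equation}
 z_q=(1-q)g_q^{1-s}\,\E Y_q^{s-2},\qquad
 h_q=q\,g_q^{1-s}\,\E[WY_q^{s-2}],\qquad
 w_q=z_q+sh_q.
 \label{eq:curve}
\end{equation}
These numbers depend only on $s$ and $q$. For $0<r<(w_q\max_i\lambda_i)^{-1}$,
let
\begin{equation}
 \Phi_q(r)=-\frac12\sum_{i=1}^k
 \Bigl[(s-1)\log(1-r^2\lambda_i^2z_q^2)+\log(1-r^2\lambda_i^2w_q^2)\Bigr].
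 \label{eq:Phi}
\end{equation}
Then, uniformly in $k\ge1$ and $D$,
\begin{equation}
 \boxed{\;\log\E Q^s=s\log(2n)!
 +\max_{0\le q\le1}\min_r\bigl\{\Phi_q(r)-2sn\log r\bigr\}+O(\log n).\;}
 \label{eq:main}
\end{equation}
A logarithmic error is precise enough to decide whether a moment ratio is
polynomial. At the single point $s=2$, $D=I_k$, the exact formula of
Refs.~\cite{Zhao,Shou} is more precise than Eq.~\eqref{eq:main}.

\textit{Proof mechanism.}
Let $\psi$ be any nonzero homogeneous holomorphic polynomial of degree $N\ge1$
on $\C^k$. Let $x_1,\ldots,x_N,y,\xi$ be independent standard complex Gaussian
vectors, and put $\partial_x=\sum_ix_i\partial_i$. Define the mixed norm
\begin{equation}
 [\psi]_{z,h}=\Bigl(\E_y\bigl(\E_\xi|\psi(\sqrt h\,y+\sqrt z\,\xi)|^2\bigr)^s\Bigr)^{1/(2s)},
 \qquad \mathcal N(\psi)=\max_{0\le q\le1}[\psi]_{z_q,h_q}^2.
 \label{eq:norm}
\end{equation}
In Supplemental Material we prove the decoupling inequality
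\begin{equation}
 \boxed{\;N!\,\mathcal N(\psi)\le
 \bigl\||\partial_{x_1}\cdots\partial_{x_N}\psi|^2\bigr\|_s
 \le(N+1)^{C}N!\,\mathcal N(\psi),\;}
 \label{eq:decoupling}
\end{equation}
with $C$ depending only on $I$. The hafnian is the case $N=2n$,
$\psi=\psi_n$, where
\[
 \psi_n(\zeta)=\frac{(\zeta^{\mathsf T}D\zeta)^n}{2^n\,n!},\qquad
 \partial_{x_1}\cdots\partial_{x_{2n}}\psi_n=H.
\]
The generating function of the $\psi_n$ is Gaussian, so its mixed norm is
explicit. End Matter extracts the $n$th coefficient and obtains
Eq.~\eqref{eq:main}.

Decoupling inequalities with constants exponential in the degree are available
in much greater generality \cite{CMS}. Here the loss must be polynomial, and we
achieve this by applying the derivatives one at a time. Each derivative
multiplies the $s$th moment by a convex function of two averages, up to a
variance error. The two averages form the gradient of a logarithmic moment, and
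the Hessian of the same function bounds the error. A maximum principle then
shows that the accumulated error is $O(\log N)$.

The overall strategy comes from mean field spin glasses. The lower bound is an
interpolation in the spirit of Guerra \cite{Guerra}, and the upper bound adopts
the Hamilton--Jacobi viewpoint of Guerra and Mourrat \cite{Guerra,Mourrat}.
Talagrand determined the exponential rate of real moments of the
Sherrington--Kirkpatrick partition function \cite{Talagrand}. Those arguments
use a positive Gibbs measure, which a hafnian does not have. An operator
inequality and a phase rotation identity take its place.

\textit{Three regimes.}
Let $D=I_k$ and $\varepsilon=2n/(k+2n)$. Equation~\eqref{eq:main} becomes
\begin{equation}
 L_s=n\Lambda_s(\varepsilon)+O(\log n),
 \label{eq:rate}
\end{equation}
where the rate $\Lambda_s$ is given in Eq.~\eqref{eq:Lambda}. For $s\ge2$ the
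maximum is attained at $q=1$, and for all $k\ge1$,
\begin{equation}
 \E Q^s=n^{O(1)}\,\bigl((2n)!\bigr)^s\,\Gamma(s+1)^{2n}\,
 \frac{\Gamma(k/2+sn)}{\Gamma(k/2)\,\Gamma(sn+1)}.
 \label{eq:high}
\end{equation}
Moreover $\Lambda_s(\varepsilon)\ge\log[\Gamma(s+1)^2/s^s]$, which is positive
for $s>2$. For $s\le2$ and all $0<\varepsilon<1$,
\begin{equation}
 \Lambda_s(\varepsilon)\asymp
 \min\Bigl\{\varepsilon,\frac{\varepsilon^3}{(2-s)^2}\Bigr\},
 \label{eq:low}
\end{equation}
where the minimum means $\varepsilon$ at $s=2$. For fixed $1<s<2$ and
$k/n\to\infty$, the leading constant is explicit:
\begin{equation}
 L_s=\bigl(1+O_s(n/k)\bigr)\,\frac{64\,s(s-1)}{3(2-s)^2}\,\frac{n^4}{k^3}+O_s(\log n).
 \label{eq:constant}
\end{equation}
Consequently, for fixed $s$ and any sequence $k=k_n$,
\begin{equation}
 L_s=O(\log n)\quad\Longleftrightarrow\quad
 \begin{cases}
 k_n=\Omega\bigl(n^{4/3}/(\log n)^{1/3}\bigr),&1<s<2,\\
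 k_n=\Omega(n^2/\log n),&s=2,\\
 \text{never},&s>2.
 \end{cases}
 \label{eq:threshold}
\end{equation}
Since Eq.~\eqref{eq:low} is uniform up to $s=2$, it also resolves the jump
between the first two lines. For $s_n=2-n^{-\beta}$ with fixed $0<\beta<1$, the
condition is $k_n=\Omega(n^{(4+2\beta)/3}/(\log n)^{1/3})$. Every exponent
between $4/3$ and $2$ therefore occurs. By Eq.~\eqref{eq:PZ}, the inverse
polynomial lower bound on $\mathbb P(Q\ge\theta\E Q)$, which the second moment
test is designed to give, holds throughout the range in the first line of
Eq.~\eqref{eq:threshold}.

\textit{Finite interferometers.}
Let $m\ge\max(k,2n)$, and let $U_0$ be the upper left $k\times2n$ block of a Haar
unitary matrix of size $m$. Up to a deterministic factor, the probability of a
fixed collision free outcome is distributed as
$Q^{(m)}=|\haf(mU_0^{\mathsf T}DU_0)|^2$ \cite{Hamilton}. For every real
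$s\ge1$ and all $k,n,D$,
\begin{equation}
 \boxed{\;\bigl|\log\E\bigl(Q^{(m)}\bigr)^s-\log\E Q^s\bigr|
 \le16s(s+1)\frac{n^2}{m}.\;}
 \label{eq:haar}
\end{equation}
Hence the thresholds above hold for the finite interferometer when
$m=\Omega(n^2/\log n)$, and the exponential rates hold when $m/n\to\infty$. The
Bessel crossover of Ref.~\cite{Zhao} transfers, with its constant, when
$m/n^2\to\infty$. Hiding theorems \cite{ShouHiding,ZhaoHiding} compare the two
ensembles in total variation, which does not control moments. Exact Haar
formulas at $s=2$ appear in Ref.~\cite{Kolarovszki}.

In summary, one variational formula gives every moment of order $s>1$ of the
Gaussian output weight, up to a polynomial factor. It identifies the second
moment test as the marginal member of a family of tests. We do not determine
the power of $n$ in the prefactor, the moments with $s<1$, or the Haar
exponential rates when $m$ is proportional to $n$.

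\clearpage
\section*{End Matter}

\paragraph{Appendix A: Evaluation of the mixed norm.}
Fix $q$ and drop it from the notation. We prove
\begin{equation}
 (2n+1)^{-2}\min_r r^{-n}e^{\Phi(r)/(2s)}\le[\psi_n]\le\min_r r^{-n}e^{\Phi(r)/(2s)}.
 \label{eq:coefficient}
\end{equation}
Together with Eq.~\eqref{eq:decoupling}, this gives Eq.~\eqref{eq:main}.

Let $\varphi_r(\zeta)=e^{r\zeta^{\mathsf T}D\zeta/2}=\sum_lr^l\psi_l(\zeta)$ and
$\zeta=\sqrt h\,y+\sqrt z\,\xi$. In one variable, for $0\le\alpha<1/w$,
\[
 \E_\xi|e^{\alpha\zeta^2/2}|^2=(1-\alpha^2z^2)^{-1/2}
 \exp\Bigl(\frac{\alpha h(\re y)^2}{1-\alpha z}-\frac{\alpha h(\im y)^2}{1+\alpha z}\Bigr).
\]
The $s$th power has mean $(1-\alpha^2z^2)^{-(s-1)/2}(1-\alpha^2w^2)^{-1/2}$.
Thus $[\varphi_r]^{2s}=e^{\Phi(r)}$. The norm is invariant under
$\zeta\mapsto e^{\mathrm i\theta}\zeta$, and $r^l\psi_l$ is a Fourier coefficient of
$\varphi_r(e^{\mathrm i\theta}\zeta)$. Hence $r^l[\psi_l]\le[\varphi_r]$, which is the
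upper bound.

For the lower bound, take the minimizing $r$. It exists because the function
being minimized diverges at both ends of its interval. Let $\widetilde\E$ denote
expectation for the law of $(y,\xi)$ reweighted by
$(\E_\xi|\varphi_r|^2)^{s-1}|\varphi_r|^2/[\varphi_r]^{2s}$. The
Cauchy--Schwarz inequality in $\xi$ and H\"older's inequality in $y$ give
\begin{equation}
 |\widetilde\E(\varphi/\varphi_r)|\le[\varphi]/[\varphi_r]
 \label{eq:dual}
\end{equation}
for every $\varphi$ of finite norm. The reweighted law is centered Gaussian, has
independent coordinates, and is invariant under conjugation. Therefore
$\mu_i=r\lambda_i\widetilde\E\zeta_i^2$ is real. Differentiating the $i$th factor of
$[\varphi_r]^{2s}$ shows that $s\mu_i$ is $r\partial_r$ of the $i$th term of $\Phi$.
Thus $\mu_i\ge0$, and minimality gives $\sum_i\mu_i=2n$.

Wick's rule gives
$\widetilde\E\zeta_i^{2l}=(2l-1)!!\,(\widetilde\E\zeta_i^2)^l$. For $t$ near $1$,
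it follows that
\[
 \sum_lt^lr^l\,\widetilde\E(\psi_l/\varphi_r)=\widetilde\E(\varphi_{tr}/\varphi_r)
 =\prod_i(1+\mu_i-t\mu_i)^{-1/2}.
\]
By the upper bound at a slightly larger $r$, the series $\sum_lt^lr^l\psi_l$
converges absolutely in norm on a disk of radius greater than $1$. We may
therefore compare coefficients. The product is the generating function of a
nonnegative integer valued variable $\Sigma$ with mean $n$. With
$P_l=\mathbb P(\Sigma=l)$, Eq.~\eqref{eq:dual} yields
$r^n[\psi_n]\ge P_n[\varphi_r]$.

It remains to bound $P_n$. Put $\pi_j=\frac12\sum_i(\mu_i/(1+\mu_i))^j$ for
$j\ge1$. Logarithmic differentiation of the product gives
$lP_l=\sum_{j=1}^l\pi_jP_{l-j}$. Also $\sum_j\pi_j=n$, and
$\sum_{j\ge l}\pi_j\le(1+2n)\pi_l$ because $\mu_i\le2n$. Summing the recursion
over $l\ge n$, we find
\[
 \E(\Sigma-n)_+=\sum_{j\ge1}\pi_j\,\mathbb P(n-j\le\Sigma<n)
 =\sum_{l=1}^nP_{n-l}\sum_{j\ge l}\pi_j\le(1+2n)\,nP_n.
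\]
Since $2\E(\Sigma-n)_+=\E|\Sigma-n|\ge1-P_n$, we get $P_n\ge(2n+1)^{-2}$. This
proves Eq.~\eqref{eq:coefficient}.

\paragraph{Appendix B: Equal squeezing and the three regimes.}
Let $D=I_k$, $\kappa=k/2$, and
$\sigma(x)=(x+\kappa)\log(x+\kappa)-x\log x-\kappa\log\kappa$. Stirling's formula
gives, uniformly in $x\ge1$ and $\kappa\ge1/2$,
\begin{equation}
 \frac{\Gamma(\kappa+x)}{\Gamma(\kappa)\Gamma(x+1)}
 \asymp e^{\sigma(x)}\sqrt{\frac{\kappa}{x(x+\kappa)}}.
 \label{eq:stirling}
\end{equation}
The known mean $\E Q=(2n)!\,\Gamma(\kappa+n)/(\Gamma(\kappa)\,n!)$
\cite{EhrenbergPRL,Zhao} thus equals $(2n)!\,e^{\sigma(n)+O(\log n)}$.

Use $-\kappa\log(1-t)=\max_{x\ge0}\{\sigma(x)+x\log t\}$, with $0\log0=0$, for both
logarithms in $\Phi_q$. This gives
\begin{equation}
 \min_r\{\Phi_q(r)-2sn\log r\}
 =\max_{\substack{x,x'\ge0\\x+(s-1)x'=sn}}
 \bigl\{\sigma(x)+x\log w_q^2+(s-1)[\sigma(x')+x'\log z_q^2]\bigr\}.
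 \label{eq:duality}
\end{equation}
Indeed, every admissible pair bounds the left side from below. At the
minimizing $r$, stationarity says that the two unconstrained maximizers are
admissible.

Put $\gamma_q=(w_q^2+(s-1)z_q^2)/s$ and $\theta_q=1-z_q^2/\gamma_q$. For
$-1/(s-1)\le\tau\le1$, define
\[
 \mathcal D(\tau,\theta)=(1+(s-1)\tau)\log\frac{1+(s-1)\tau}{1+(s-1)\theta}
 +(s-1)(1-\tau)\log\frac{1-\tau}{1-\theta},
 \qquad\eta(\tau)=\mathcal D(\tau,0).
\]
Substitute $x=n(1+(s-1)\tau)$ and $x'=n(1-\tau)$. Since
$\varepsilon=n/(n+\kappa)$, we have
$\sigma(x)+(s-1)\sigma(x')=s\sigma(n)+n[\eta(\varepsilon\tau)/\varepsilon-\eta(\tau)]$.
This proves Eq.~\eqref{eq:rate} with
\begin{equation}
 \Lambda_s(\varepsilon)=\max_q\{s\log\gamma_q+\Upsilon_\varepsilon(\theta_q)\},\qquad
 \Upsilon_\varepsilon(\theta)=\max_\tau
 \Bigl\{\frac{\eta(\varepsilon\tau)}{\varepsilon}-\mathcal D(\tau,\theta)\Bigr\}.
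 \label{eq:Lambda}
\end{equation}

The transition comes from the sign of $\gamma_q'$, where a prime on a function
of $q$ denotes $d/dq$. Let $a_q=z_q+h_q$, so that $\gamma_q=a_q^2+(s-1)h_q^2$.
By Eqs.~\eqref{eq:S-g2} and \eqref{eq:S-curve} below, $g_q''\asymp1$,
$a_q'=-qg_q''$, and $h_q'=g_q''/(s-1)$. Using $W-Y_q=(1-q)(W-1)$ and
Eq.~\eqref{eq:S-stein}, we obtain
\begin{equation}
 \gamma_q'=2g_q''(h_q-qa_q)
 =2(s-2)\,q^2(1-q)\,g_q''\,g_q^{1-s}\,\E[WY_q^{s-3}].
 \label{eq:gamma}
\end{equation}
The last three factors are positive and continuous on $I\times[0,1]$. Also
$\gamma_0=1$ and $\theta_q=h_q(w_q+z_q)/\gamma_q$. Hence
\begin{equation}
 |\log\gamma_q|\asymp|s-2|q^3,\qquad\theta_q\asymp q,
 \label{eq:orders}
\end{equation}
and $\log\gamma_q$ has the sign of $s-2$ for $q>0$. Near $q=0$, where
$g_0''=s-1$,
\begin{equation}
 \log\gamma_q=\tfrac23(s-1)(s-2)q^3(1+O(q)),\qquad\theta_q=2q(1+O(q)).
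 \label{eq:local}
\end{equation}

Suppose $s\ge2$. Then $\gamma_q\le\gamma_1$, while $z_1=0$ and
$w_1=\Gamma(s+1)^{1/s}$. For $r<1/w_1$, Bernoulli's inequality gives
\[
 (1-r^2z_q^2)^{s-1}(1-r^2w_q^2)\ge1-r^2s\gamma_q\ge1-r^2w_1^2.
\]
Thus $\Phi_q\le\Phi_1$ on the domain of $\Phi_1$, and $q=1$ is optimal. There
Eq.~\eqref{eq:duality} equals $\sigma(sn)+2n\log\Gamma(s+1)$, so
Eq.~\eqref{eq:stirling} proves Eq.~\eqref{eq:high}. The rate is
\[
 \Lambda_s(\varepsilon)=\log\frac{\Gamma(s+1)^2}{s^s}+\frac{\eta(\varepsilon)}{\varepsilon}.
\]
The first term is $s\log\gamma_1$, which is positive for $s>2$. It agrees with
the rate found for integer moments of complex Gaussian permanents
\cite{Nezami,Facchi}. The second term is nonnegative.

Now suppose $s\le2$. The function $\mathcal D/s$ is a binary relative entropy, so
Pinsker's inequality gives $\mathcal D(\tau,\theta)\ge c(\tau-\theta)^2$. Moreover
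$\eta(\tau)\asymp\tau^2$ and $\eta(\tau)=\frac12s(s-1)\tau^2(1+O(|\tau|))$.
Choosing $\tau=\theta$ for the lower bound, we get
$c\varepsilon\theta^2\le\Upsilon_\varepsilon(\theta)\le C\varepsilon$ for all
$\varepsilon$. For $0<\alpha<c$, the maximum of $\alpha\tau^2-c(\tau-\theta)^2$ is
$\alpha\theta^2/(1-\alpha/c)$. For $\varepsilon$ below a constant $\varepsilon_0$,
therefore,
\begin{equation}
 \Upsilon_\varepsilon(\theta)=\tfrac12s(s-1)\,\varepsilon\theta^2(1+O(\varepsilon)).
 \label{eq:Upsilon}
\end{equation}
By Eq.~\eqref{eq:orders}, $\Lambda_s$ is bounded below by an expression
$\max_{0\le q\le1}\{c_1\varepsilon q^2-c_2(2-s)q^3\}$ with positive constants. For
$\varepsilon\le\varepsilon_0$ it is bounded above by another such expression. Both
have the order stated in Eq.~\eqref{eq:low}. For $\varepsilon>\varepsilon_0$, the
upper bound $C\varepsilon$ suffices.

Finally, fix $s<2$ and let $\varepsilon\to0$. The objective in
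Eq.~\eqref{eq:Lambda} is negative unless $q=O_s(\varepsilon)$.
Equations~\eqref{eq:local} and \eqref{eq:Upsilon} then give
\[
 \Lambda_s(\varepsilon)=s(s-1)\max_{q\ge0}\Bigl\{2\varepsilon q^2-\tfrac23(2-s)q^3\Bigr\}
 +O_s(\varepsilon^4)=\frac{8s(s-1)}{3(2-s)^2}\,\varepsilon^3+O_s(\varepsilon^4).
\]
This proves Eq.~\eqref{eq:constant}. The thresholds follow from
Eqs.~\eqref{eq:rate} and \eqref{eq:low} and the positive rate for $s>2$.

\clearpage
\appendix
\setcounter{section}{2}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendices: Supplemental Material}

\section{Scope and conventions}

Sections~\ref{sec:dual} through \ref{sec:max} prove
Eq.~\eqref{eq:decoupling}, and Section~\ref{sec:haar} proves
Eq.~\eqref{eq:haar}. None of them uses End Matter. The positive constants $c,C$
depend only on $I$ and may change from line to line. We write
$b\cdot x=\sum_ib_ix_i$ without conjugation and
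$\Delta=\sum_i\partial_i\bar\partial_i$. Matrix and tensor norms are
Hilbert--Schmidt norms.

We use two standard facts. First, integration by parts gives
\begin{equation}
 \E[(W-1)f(W)]=\E[Wf'(W)]
 \label{eq:S-stein}
\end{equation}
for $f(t)=(u+vt)^\alpha$ with $u,v\ge0$, $u+v>0$, and $\alpha>-1$. Second,
hypercontractivity gives $\|\delta\|_s\le(s-1)\|\delta\|_2$ for $s\ge2$ and every
real polynomial $\delta$ of degree at most two in Gaussian variables
\cite{Janson}.

\section{A planar norm and its dual}
\label{sec:dual}

For $u,v\ge0$, let
\[
 g(u,v)=\|u+vW\|_s,\qquad G=g^s.
\]
Both functions are convex, $g\ge u+v$, and $g_q=g(1-q,q)$. We have
$\min(1,W)\le Y_q\le\max(1,W)$ and $s>1$. By dominated convergence, the first and
second derivatives of $G$ extend continuously to the closed quadrant minus the
origin, jointly in $s$. Also
\begin{equation}
 g_q''=(s-1)g_q^{1-2s}
 \Bigl(\E Y_q^s\;\E[(W-1)^2Y_q^{s-2}]-\bigl(\E[(W-1)Y_q^{s-1}]\bigr)^2\Bigr)\asymp1.
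 \label{eq:S-g2}
\end{equation}
Here the Cauchy--Schwarz inequality is strict because $W-1$ is not a multiple of
$Y_q$, and uniformity follows by compactness.

We describe a point $p$ of the dual plane by either of two pairs of coordinates,
\begin{equation}
 p=(a,w),\qquad a=z+h,\qquad w=z+sh.
 \label{eq:S-coordinates}
\end{equation}
Let $\mathcal C$ be the cone $z,h\ge0$. Gradients and inner products in this plane
always refer to $(a,w)$, so
\[
 \partial_a=\frac{s\partial_z-\partial_h}{s-1},\qquad
 \partial_w=\frac{\partial_h-\partial_z}{s-1}.
\]
Let $p_q=\nabla g(1-q,q)$. By homogeneity and Eq.~\eqref{eq:S-stein}, its
coordinates are
\begin{equation}
 a_q=g_q-qg_q'=g_q^{1-s}\E Y_q^{s-1},\qquad
 w_q=g_q+(1-q)g_q',\qquad h_q=\frac{g_q'}{s-1},
 \label{eq:S-curve}
\end{equation}
and these agree with Eq.~\eqref{eq:curve}. In particular $z_q\asymp1-q$ and
$h_q\asymp q$.

Define the dual norm on $\mathcal C$ by
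\[
 \nu(p)=\max\{au+wv:\ u,v\ge0,\ g(u,v)=1\}.
\]
Convexity gives $p_q\cdot(u,v)\le g(u,v)$, with equality at $(1-q,q)$. Hence
$\nu(p_q)=1$. We have $p_q'=g_q''(-q,1-q)$, and therefore
$\det(p_q,p_q')=g_qg_q''\asymp1$. The curve $p_q$ runs from the ray $h=0$ to the
ray $z=0$. It follows that this curve is the whole set $\{\nu=1\}$, and that
$(t,q)\mapsto tp_q$ is a $C^1$ diffeomorphism from $(0,\infty)\times(0,1)$ onto the
interior of $\mathcal C$.

The relations $\nabla\nu\cdot p_q=1$ and $\nabla\nu\cdot p_q'=0$ give
$\nabla\nu(p_q)=(1-q,q)/g_q$, which is $C^1$ in $q$. Thus $\nu$ is $C^2$ in the
interior of $\mathcal C$. At interior points with $\nu(p)=1$,
\begin{equation}
 z+h\asymp1,\qquad0\le\partial_a\nu\le Cz,\qquad0\le\partial_w\nu\le Ch,
 \qquad\|\nabla^2\nu\|\le C.
 \label{eq:S-nu}
\end{equation}

We also need the following bound. For $(u,v)\ne0$ in the quadrant and any real
$\alpha$,
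\begin{equation}
 g(u,v)\le p_q\cdot(u,v)+C\,\frac{|(u,v)-\alpha\nabla\nu(p_q)|^2}{u+v}.
 \label{eq:S-tangent}
\end{equation}
To see this, write $(u,v)=d(1-\tilde q,\tilde q)$. By Eq.~\eqref{eq:S-g2}, the
difference $g(u,v)-p_q\cdot(u,v)$ is at most $Cd(\tilde q-q)^2$. The linear form
$(1-q)v-qu$ equals $d(\tilde q-q)$ at this point and vanishes at
$\nabla\nu(p_q)$, which proves the bound.

\section{The effect of one Gaussian column}
\label{sec:column}

Let $b\in\C^k$, let $T$ be a positive semidefinite Hermitian matrix, and let $x$
be a standard complex Gaussian vector. Set
\begin{equation}
 \Xi=|b\cdot x|^2+x^{\mathsf T}T\bar x,\qquad u=\tr T,\qquad v=|b|^2,\qquad d=u+v,
 \qquad B=\sum_{i,l}\bar b_iT_{il}b_l\ge0.
 \label{eq:S-Xi}
\end{equation}
We prove two estimates. The first is
\begin{equation}
 G(u,v)\le\E\,\Xi^s\le\Gamma(s+1)\,d^s.
 \label{eq:S-step}
\end{equation}
For the second, fix $M\ge2$. For any $\bar u,\bar v\ge0$ with
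$\bar d=\bar u+\bar v>0$,
\begin{equation}
 \begin{aligned}
 \E\,\Xi^s\le{}&G(\bar u,\bar v)+\nabla G(\bar u,\bar v)\cdot(u-\bar u,v-\bar v)
 +\Gamma(s+1)\,d^s\,\mathbf1_{\{d>M\bar d\}}\\
 &+C_M\,\bar d^{\,s-2}\bigl[(u-\bar u)^2+(v-\bar v)^2+B+\|T\|^2\bigr],
 \end{aligned}
 \label{eq:S-taylor}
\end{equation}
where $C_M$ depends only on $M$ and $I$. On the real scalars $u,v,d$, a bar
marks a reference value.

In diagonal form, $\Xi$ is a nonnegative combination of standard exponentials
with total weight $d$. Minkowski's inequality gives the upper bound in
Eq.~\eqref{eq:S-step}.

The lower bound is trivial for $d=0$, so let $d>0$. Choose unitary coordinates
in which $b\cdot x=\sqrt v\,x_1$, and put $W=|x_1|^2$. Then $B=vT_{11}$. Write
$\Xi=\Xi_0+\delta$ with $\Xi_0=u+vW$ and $\delta=x^{\mathsf T}T\bar x-u$. Direct
calculation gives
\[
 \E[\delta\mid x_1]=T_{11}(W-1),\qquad
 \E[\delta^2\mid x_1]\le(1+W)^2\|T\|^2.
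\]
By Eq.~\eqref{eq:S-stein},
\begin{equation}
 \E[\Xi_0^{s-1}\delta]=(s-1)B\,\E[W\Xi_0^{s-2}]\ge0.
 \label{eq:S-linear}
\end{equation}
Convexity now yields $\E\,\Xi^s\ge\E\,\Xi_0^s=G(u,v)$.

For Eq.~\eqref{eq:S-taylor}, rescale so that $\bar d=1$. Suppose first that
$d\notin[1/2,M]$. The bracket is then at least $(d-1)^2/2\ge(1+d)/12$. It absorbs
the affine terms, and for $d<1/2$ it also absorbs $\Gamma(s+1)d^s$. Hence
Eq.~\eqref{eq:S-step} suffices.

If $d\in[1/2,M]$, use the scalar inequality
\[
 (\Xi_0+\delta)^s\le\Xi_0^s+s\,\Xi_0^{s-1}\delta
 +C\bigl(\Xi_0^{s-2}\delta^2+\mathbf1_{\{s>2\}}|\delta|^s\bigr).
\]
Here $\frac12\min(1,W)\le\Xi_0\le M\max(1,W)$, so
$\E[(1+W)^2\Xi_0^{s-2}]\le C_M$. For $s>2$, hypercontractivity and
$\|T\|\le u\le M$ give $\E|\delta|^s\le C_M\|T\|^2$. With
Eq.~\eqref{eq:S-linear}, we conclude that
\[
 \E\,\Xi^s\le G(u,v)+C_M(B+\|T\|^2).
\]
The Hessian of $G$ is bounded on the convex set
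$\{u,v\ge0:1/2\le u+v\le M\}$. Taylor's theorem completes the proof.

\section{Heat flow identities and the variance bound}
\label{sec:heat}

For $0\le j\le N$, let $\Psi_j=\partial_{x_1}\cdots\partial_{x_j}\psi$. This
polynomial is homogeneous of degree $N-j$ and is almost surely nonzero. Define
\begin{equation}
 Z_j(z,y)=\E_\xi|\Psi_j(y+\sqrt z\,\xi)|^2
 =\sum_{l=0}^{N-j}\frac{z^l}{l!}\|\nabla^l\Psi_j(y)\|^2,\qquad
 A_j(p)=\E Z_j(z,y)^s.
 \label{eq:S-Z}
\end{equation}
From now on, $y$ is complex Gaussian with covariance $hI_k$. The function $A_j$ is
continuous on $\mathcal C$ and homogeneous of degree $s(N-j)$. At the two ends,
\[
 A_0=[\psi]_{z,h}^{2s},\qquad A_N=\E|\partial_{x_1}\cdots\partial_{x_N}\psi|^{2s}.
\]

We work at $z,h>0$. The term $l=N-j$ bounds $Z_j$ below by a positive multiple of
the squared coefficient norm of $\Psi_j$. Consequently every derivative of
$\log Z_j$ grows at most polynomially in $y$, uniformly in $x_1,\ldots,x_j$ and
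locally uniformly in $z$. This justifies each differentiation under an
expectation and each integration by parts below.

Write $Z=Z_j$, and define, with derivatives taken in $y$,
\[
 b_i=\partial_i\log Z,\qquad S_{il}=\partial_i\partial_l\log Z,\qquad
 T_{il}=\partial_i\bar\partial_l\log Z.
\]
The Cauchy--Schwarz inequality in $\xi$ shows that $T$ is positive semidefinite.
Define $u,v,d,B,\Xi$ by Eq.~\eqref{eq:S-Xi} with $x=x_{j+1}$, and put
\[
 J=\|S\|^2+\|T\|^2,\qquad\widetilde B=\re\sum_{i,l}\bar b_i\bar b_lS_{il}.
\]
Since $\partial_zZ=\Delta Z$ and
$Z_{j+1}=\sum_{i,l}x_i\bar x_l\,\partial_i\bar\partial_lZ_j$, we have
\begin{equation}
 \partial_z\log Z=d,\qquad Z_{j+1}=\Xi\,Z_j.
 \label{eq:S-recursion}
\end{equation}
For $j=N$ we have $\Xi=0$.

Take weights $\omega_0,\ldots,\omega_N\ge0$, not all zero, and set
\[
 F(p)=\frac1s\log\sum_j\omega_jA_j(p).
\]
Let $\av{\cdot}$ denote the probability law on $(j,x_1,\ldots,x_j,y)$ obtained by
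weighting with $\omega_jZ_j^s$. Variances and covariances refer to this law. Put
$\bar u=\av u$, $\bar v=\av v$, and $\bar d=\bar u+\bar v$. The goal of this section
is
\begin{gather}
 \nabla F=(\bar u,\bar v),\label{eq:S-gradient}\\
 \Var u+\Var v+\av B+\av{\|T\|^2}
 \le C\Bigl[(\partial_a^2F)_++(\partial_w^2F)_++\frac{\bar u}{z}+\frac{\bar v}{h}\Bigr].
 \label{eq:S-variance}
\end{gather}

\textit{First and second derivatives.}
Differentiation in $h$ acts as $\Delta$ under the Gaussian expectation, and
$\Delta Z^s=s(u+sv)Z^s$. Thus $\partial_zF=\bar u+\bar v$ and
$\partial_hF=\bar u+s\bar v$, which is Eq.~\eqref{eq:S-gradient}. With
$\mathcal V=\bar b\cdot\partial+b\cdot\bar\partial$, the same calculation gives, for
$f=u$ or $f=v$,
\[
 \partial_z\av f=\av{\partial_zf}+s\Cov(f,u+v),\qquad
 \partial_h\av f=\av{\Delta f+s\mathcal Vf}+s\Cov(f,u+sv).
\]
Let $\mathcal H=\partial_z-\Delta-\mathcal V$. Differentiating
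$\partial_z\log Z=\Delta\log Z+|b|^2$ in $y_i$ and in $z$ gives $\mathcal Hb_i=0$
and $\mathcal Hd=0$. The product rule then yields
\[
 \mathcal Hv=-J,\qquad\mathcal Hu=J,\qquad\mathcal Vv=2(B+\widetilde B).
\]
Substitution gives
\begin{align}
 \partial_a^2F&=s\Var u+\frac{\av J}{s-1}+\av{\Delta u+J},\label{eq:S-Faa}\\
 \partial_w^2F&=s\Var v+\frac{\av J}{s-1}+2\av{B+\widetilde B}.\label{eq:S-Fww}
\end{align}
The last term in each line has no definite sign. We treat these two terms in
turn.

\textit{An operator inequality.}
We claim that, pointwise,
\begin{equation}
 \Delta u+J\ge-u/z.
 \label{eq:S-number}
\end{equation}
Fix $y$, and equip holomorphic polynomials with the norm
$\|f\|^2=\E|f(\sqrt z\,\xi)|^2$. Then $f=\Psi_j(y+\cdot)/\sqrt Z$ is a unit vector.
The operators $\mathsf d_i=\partial_i-b_i$ commute with each other and satisfy
$[\mathsf d_i,\mathsf d_l^*]=\delta_{il}/z$. For $\zeta\in\C^k$,
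\[
 \|e^{\zeta\cdot\mathsf d}f\|^2
 =\exp\bigl(\log Z(z,y+\zeta)-\log Z(z,y)-2\re(b\cdot\zeta)\bigr).
\]
The exponent vanishes at $\zeta=0$ together with its gradient. Applying $\Delta$
and $\Delta^2$ there gives
\[
 \sum_i\|\mathsf d_if\|^2=u,\qquad
 \sum_{i,l}\|\mathsf d_i\mathsf d_lf\|^2=\Delta u+u^2+J.
\]
The operator $\mathsf n=\sum_i\mathsf d_i^*\mathsf d_i$ satisfies
$\mathsf n^2=\sum_{i,l}\mathsf d_i^*\mathsf d_l^*\mathsf d_i\mathsf d_l+\mathsf n/z$. Its
mean in the state $f$ is $u$. Hence
\[
 u^2\le\|\mathsf nf\|^2=\Delta u+u^2+J+u/z,
\]
as claimed.

\textit{A phase rotation identity.}
We claim that
\begin{equation}
 s\av{B-\widetilde B}=\frac{\bar v}{h}+\av{\|S\|^2-\|T\|^2}.
 \label{eq:S-phase}
\end{equation}
Integrate by parts in $y$ against the weight $Z^se^{-|y|^2/h}$. For each $i$, the
terms containing $\Delta b_i$ cancel, and we obtain
\[
 \av{|\partial b_i|^2-|\bar\partial b_i|^2}
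 =\Bigl\langle\bar b_i\Bigl[\frac1h(y\cdot\partial-\bar y\cdot\bar\partial)b_i
 -s(\bar b\cdot\partial-b\cdot\bar\partial)b_i\Bigr]\Bigr\rangle.
\]
Homogeneity of $\Psi_j$ implies $Z(z,e^{\mathrm i\theta}y)=Z(z,y)$. Therefore
$(y\cdot\partial-\bar y\cdot\bar\partial)b_i=-b_i$. Summing over $i$ and taking real
parts proves Eq.~\eqref{eq:S-phase}.

Insert Eqs.~\eqref{eq:S-number} and \eqref{eq:S-phase} into
Eqs.~\eqref{eq:S-Faa} and \eqref{eq:S-Fww}. The result is
\[
 s\Var u+\frac{\av J}{s-1}\le\partial_a^2F+\frac{\bar u}{z},\qquad
 s\Var v+4\av B\le\partial_w^2F+\frac{2\bar v}{h}+2\av J.
\]
The first inequality bounds $\av J$, and the second then gives
Eq.~\eqref{eq:S-variance}.

\section{Maximum principle and the decoupling inequality}
\label{sec:max}

\textit{Lower bound.}
Take $p=p_q$ with $0<q<1$, and let only one weight $\omega_j$, with $j<N$, be
nonzero. Equations~\eqref{eq:S-recursion}, \eqref{eq:S-step}, and
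\eqref{eq:S-gradient}, with Jensen's inequality, give
\[
 \Bigl(\frac{A_{j+1}}{A_j}\Bigr)^{1/s}=\av{\E_x\Xi^s}^{1/s}
 \ge g(\bar u,\bar v)\ge p\cdot\nabla F=N-j.
\]
The last equality is Euler's identity. Multiplying over $j$ yields
$A_N^{1/s}\ge N!\,[\psi]_{z_q,h_q}^2$. Continuity covers $q=0$ and $q=1$.

\textit{Upper bound.}
For $t\ge0$, choose $\omega_j=(t^j/j!)^s$. Then $e^{F(t,p)}$ is homogeneous of
degree $N$ in $(t,p)$. For a constant $K\ge1$ to be fixed, define
\begin{equation}
 \Theta(t,p)=F(t,p)+K\log\nu(p)+\log(zh)-(N+K+2)\log(t+\nu(p)).
 \label{eq:S-Theta}
\end{equation}
The function $e^\Theta$ is homogeneous of degree zero. It extends continuously to
the compact set $t+\nu(p)=1$ and vanishes where $zh=0$. Hence $\Theta$ attains its
maximum at a point with $z,h>0$. By scaling, we may take $\nu(p)=1$ at that
point.

We show that $t=0$ there if $K$ is large enough in terms of $I$. Suppose instead
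that $t>0$. No constant in the next four steps depends on $K$.

\textit{Step 1: first order conditions.}
Put $R=(N+K+2)/(t+1)$ and
\[
 \mathbf e=\nabla\log(zh)=\frac1{s-1}\Bigl(\frac sz-\frac1h,\ \frac1h-\frac1z\Bigr).
\]
Stationarity gives
\begin{equation}
 \partial_tF=R,\qquad(\bar u,\bar v)=(R-K)\nabla\nu-\mathbf e,\qquad
 p\cdot(\bar u,\bar v)=R-K-2.
 \label{eq:S-first}
\end{equation}
In particular $R\ge K+2$ and $\bar d\le CR$. Also $\partial_tF=\av j/t$ and
$\omega_j(j/t)^s=\omega_{j-1}$. Jensen's inequality and
Eq.~\eqref{eq:S-recursion} therefore imply
\begin{equation}
 R^s\le\av{(j/t)^s}=\av{\E_x\Xi^s}.
 \label{eq:S-R}
\end{equation}

\textit{Step 2: the variances are $O(R)$.}
We combine Eqs.~\eqref{eq:S-nu} and \eqref{eq:S-first}. If $z\le h$, then
$0\le\bar u\le CRz-1/z$. If $h\le z/2$, then $0\le\bar v\le CRh-c/h$. In the
remaining case $z\asymp h\asymp1$. Thus in every case
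\begin{equation}
 z^{-2}+h^{-2}\le CR,\qquad|\mathbf e|^2\le CR,\qquad
 \frac{\bar u}{z}+\frac{\bar v}{h}\le CR+\frac{C}{zh}\le CR.
 \label{eq:S-barrier}
\end{equation}
The Hessian of $\Theta$ in $p$ is negative semidefinite, so
\[
 \nabla^2F\preceq(R-K)\nabla^2\nu+\Bigl(K-\frac R{t+1}\Bigr)\nabla\nu\,\nabla\nu^{\mathsf T}
 -\nabla^2\log(zh)\preceq CR\,I_2.
\]
Equation~\eqref{eq:S-variance} now gives
\begin{equation}
 \Var u+\Var v+\av B+\av{\|T\|^2}\le CR.
 \label{eq:S-small}
\end{equation}

\textit{Step 3: large values of $d$ are negligible.}
Let $\hat p$ be obtained from $p$ by doubling $z$ at fixed $h$. Then
$\hat p=p+z(1,1)$, and $g\ge u+v$ implies $1\le\nu(\hat p)\le1+z$. The inequality
$\Theta(t,\hat p)\le\Theta(t,p)$ gives $F(t,\hat p)-F(t,p)\le Rz$.

By Eq.~\eqref{eq:S-Z}, $Z$ is a polynomial in $z$ with nonnegative coefficients.
Jensen's inequality therefore gives $Z(2z,y)\ge2^{zd}Z(z,y)$. Hence
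$\av{2^{szd}}\le e^{sRz}$. Since $\log2-1/4>0.4$, it follows that
\[
 \av{e^{0.4zd}\mathbf1_{\{d>4R\}}}\le1.
\]
On the event $d>4R$, Eq.~\eqref{eq:S-barrier} gives
$d^se^{-0.4zd}\le Cz^{-s-2}d^{-2}\le CR^{s/2-1}$. Therefore
\begin{equation}
 \av{d^s\mathbf1_{\{d>4R\}}}\le CR^{s-1}.
 \label{eq:S-tail}
\end{equation}

\textit{Step 4: contradiction.}
Equations~\eqref{eq:S-R}, \eqref{eq:S-step}, and \eqref{eq:S-tail} give
$R^s\le CR^{s-1}(\bar d+1)$. Since $R\ge K$, we get $\bar d\ge cR$ once $K$ exceeds a
constant. Thus $\bar d\asymp R$, and we can fix $M\ge2$, depending only on $I$, with
$M\bar d\ge4R$.

Average Eq.~\eqref{eq:S-taylor}. Its linear term vanishes, so
Eqs.~\eqref{eq:S-R}, \eqref{eq:S-small}, and \eqref{eq:S-tail} yield
\[
 R^s\le g(\bar u,\bar v)^s+CR^{s-1}.
\]
On the other hand, Eqs.~\eqref{eq:S-tangent}, \eqref{eq:S-first}, and
\eqref{eq:S-barrier} give
\[
 g(\bar u,\bar v)\le R-K-2+C|\mathbf e|^2/\bar d\le R-K+C.
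\]
For $K\ge C$, this implies $g(\bar u,\bar v)^s\le R^{s-1}(R-K+C)$. The two displays
then force $K\le C'$, where $C'$ depends only on $I$. Choosing $K$ larger than all
these constants gives a contradiction.

\textit{Conclusion.}
With this $K$, the maximum occurs at $t=0$. There
$e^F=[\psi]_{z,h}^2\le\mathcal N(\psi)$, because $\{\nu=1\}$ is the curve $p_q$.
Hence
\[
 e^\Theta\le\mathcal N(\psi)\max_{\nu=1}zh\qquad\text{everywhere}.
\]
Evaluate this at $t=N$ and at a point maximizing $zh$ on $\{\nu=1\}$. Keeping only
the term $j=N$ in $F$, we obtain
\[
 \frac{N^N}{N!}A_N^{1/s}\le(N+1)^{N+K+2}\,\mathcal N(\psi).
\]
Therefore $A_N^{1/s}\le e(N+1)^{K+2}N!\,\mathcal N(\psi)$, which completes the proof
of Eq.~\eqref{eq:decoupling}.

\section{Transfer to finite dimensional Haar interferometers}
\label{sec:haar}

In this section $s\ge1$ is arbitrary and $N=2n$. Pad $D$ with zeros, and view $H$
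as a symmetric $N$-linear form on $\C^m$. Let $U_1,\ldots,U_N$ be the first $N$
columns of a Haar unitary matrix. Let $x_1,\ldots,x_N\in\C^m$ be standard Gaussian
vectors, independent of each other and of that matrix. Define
\[
 \mathcal T_j=\bigl\||H(U_1,\ldots,U_j,x_{j+1},\ldots,x_N)|^2\bigr\|_s.
\]
Then $\mathcal T_0=\|Q\|_s$ and $m^N\mathcal T_N=\|Q^{(m)}\|_s$.

Fix $j\ge1$, and consider the linear form
$\ell(x)=H(U_1,\ldots,U_{j-1},x,x_{j+1},\ldots,x_N)$. Let $\rho$ be the norm of its
restriction to the orthogonal complement of $U_1,\ldots,U_{j-1}$. Integrating over
$x_j$ gives
\begin{equation}
 \mathcal T_{j-1}=\|W\|_s\,\Bigl\|\rho^2+\sum_{i<j}|\ell(U_i)|^2\Bigr\|_s.
 \label{eq:S-hybrid}
\end{equation}
Given $\ell$ and $U_1,\ldots,U_{j-1}$, the projection of $x_j$ onto that complement
has the law of $\sqrt{V_j}\,U_j$. Here $V_j$ is an independent gamma variable of
shape $m-j+1$. Hence
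\begin{equation}
 \|W\|_s\,\|\rho^2\|_s=\|V_j\|_s\,\mathcal T_j.
 \label{eq:S-radial}
\end{equation}

Each remaining term in Eq.~\eqref{eq:S-hybrid} contains a repeated column. We
remove the repetition with the Hong--Ou--Mandel beam splitter identity
\cite{HOM}. Fix $i<j$, display only the arguments in positions $i$ and $j$, and
put $U_\pm^\alpha=(U_i\pm\alpha U_j)/\sqrt2$ for $\alpha\in\{1,\mathrm i\}$. Symmetry
and bilinearity give
\[
 \ell(U_i)=H(U_i,U_i)=H(U_+^1,U_-^1)+H(U_+^{\mathrm i},U_-^{\mathrm i}).
\]
By invariance of Haar measure, each term on the right has the same law as
$H(U_i,U_j)$. Therefore $\||\ell(U_i)|^2\|_s\le4\mathcal T_j$.

A gamma variable of shape $\alpha$ has $L^s$ norm between $\alpha$ and $\alpha+s$, by
comparison with its moments of orders $1$ and $\lceil s\rceil$.
Equations~\eqref{eq:S-hybrid} and \eqref{eq:S-radial}, with Minkowski's
inequality, now give
\[
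 (m-j+1)\,\mathcal T_j\le\mathcal T_{j-1}\le\bigl(m+4(s+1)j\bigr)\mathcal T_j.
\]
Multiply over $j$. For $N\le m$,
\[
 \sum_{l=0}^{N-1}\log(1-l/m)\ge m\int_0^{N/m}\log(1-t)\,dt\ge-\frac{N^2}{m}.
\]
It follows that
\[
 -\frac{N^2}{m}\le\log\frac{\|Q\|_s}{\|Q^{(m)}\|_s}\le\frac{4(s+1)N^2}{m}.
\]
Multiplying by $s$ and setting $N=2n$ proves Eq.~\eqref{eq:haar}.

\end{document}
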